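# Squared Gradients Enable Exact Disaggregation in Federated Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) relies on secure aggregation to hide individual gradients inside a sum. To choose which weights to prune, PruneFL aggregates a second quantity, the element-wise squares of the mini-batch gradients. We show that in a wide fully-connected layer this sum determines its summands. For a $d_1\times d_2$ layer and generic mini-batches of size $b\ge2$, the decomposition is unique up to $d_1d_2/(d_1+d_2)$ aggregated samples and not beyond, apart from lower-order corrections. For square layers and $b\ge3$, at most one value of the number of mini-batches is left undecided. We also show that: (i) the model updates supply the missing signs; (ii) a polynomial-time algorithm recovers the summands at polynomial width; (iii) as the width grows in a random model, the binary pruning mask alone reveals them.

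## I. Introduction

Model pruning reduces the cost of FL on devices with little computing power or bandwidth. Since the server holds no data, it needs a signal from the clients to decide which weights to keep. In PruneFL, proposed by Jiang et al. [1], each client squares its stochastic gradients element-wise and averages the squares. The server combines these averages into an *importance measure* and thresholds it.

Jiang et al. argue that this step adds no privacy risk, because it uses only gradient information and is compatible with secure aggregation [2]. There is, however, a difference between their derivation and their protocol. Their Eq. (6) squares the aggregated gradient, whereas their Algorithm 1 aggregates squared gradients. A sum of low-rank matrices can be split in infinitely many ways, but squaring destroys the symmetry responsible for this. We therefore ask: *does the aggregated importance measure hide the mini-batches that it aggregates?*

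Our contributions are as follows.

**A sharp threshold.** We determine how many mini-batches must be summed before the summands stop being unique. The server is passive, and the result holds for any mask and any number of local steps.

**Efficient recovery.** We recover the summands with linear algebra and one eigendecomposition. The rank conditions that we need allow the zeros produced by ReLU.

**Leakage through the mask.** Computing the mask inside a secure protocol does not remove the problem in the wide limit, because the mask itself identifies the summands. Squaring after aggregation does remove it.

## II. Related Work

**Attacks on aggregated gradients.** A server that modifies the model can evade aggregation [3], [4]. A passive server can disaggregate updates using many rounds and side information about participation [5]. The low rank of fully-connected gradients has been combined with independent component analysis [6] and with ReLU sparsity. The latter approach, SPEAR [7], is exact but takes time exponential in the total batch size. Recent attacks peel samples off an update [8], [9]. All of these work with sums of gradients. Leakage through the positions of sparse activations was measured in [10].

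**Uniqueness of decompositions.** A sum of element-wise squares of low-rank matrices is a block-diagonal positive semidefinite factorization [11]. Uniqueness has been studied for such factorizations of size two [12], and for sums of squares of polynomials [13]. The general non-defectivity bound of [14] requires the ambient dimension to exceed the squared dimension of the set of summands, which never happens here.

We borrow several ideas. Our scaling argument is in the spirit of Draisma's tropical method [15]. Passing from finitely many decompositions to one, at the cost of a little slack, parallels [16], [17]. The algorithm combines linearization [18] with block diagonalization by a commuting algebra [19]. The mask analysis uses the neighborhood distance of [20] and Doob's consistency argument [21].

**Novelty of our work.** To our knowledge, neither disaggregation from second moments nor the identifiability threshold for sums of element-wise squares was previously established. Our threshold needs no model manipulation, participation records, sparsity, or independence between samples.

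**Roadmap.** Section III gives the model and Section IV the results. Section V evaluates the threshold for concrete layers, and Section VI concludes. Proofs are in the appendix.

## III. Preliminaries

**Importance measure.** There are $N$ clients with weights $p_n$, each taking $I$ local steps per round on mini-batches of size $b$. Squares are accumulated over a *window* of $W$ rounds between reconfigurations. A window thus contains $Q=NIW\ge2$ mini-batches and $R=Qb$ samples.

Fix a fully-connected layer with $d_1>b$ inputs and $d_2>b$ outputs. The gradient of mini-batch $q$ is
$$G_q=X_qY_q^\top,\qquad X_q\in\mathbb R^{d_1\times b},\quad Y_q\in\mathbb R^{d_2\times b}.$$
The columns of $X_q$ are the layer's inputs, and those of $Y_q$ are the backpropagated errors. PruneFL squares all entries, including those of pruned weights. Absorbing the factor $\sqrt{p_n/(IW)}$ into $Y_q$, secure aggregation reveals
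$$Z=\sum_{q=1}^Q Z_q,\qquad Z_q:=G_q\odot G_q. \tag{1}$$

If the $p_n$ are equal, the model updates also reveal $M\odot G$, where $M$ is the mask and $G:=\sum_qG_q$. We assume equal weights whenever $G$ is used. The server knows $Q$ and $b$, and arithmetic is exact.

**Identifiability.** A *decomposition* of $Z$ is a tuple $(G'_1,\dots,G'_Q)$ of matrices of rank at most $b$ with $\sum_qG'_q\odot G'_q=Z$. We call $Z$ *identifiable* if every decomposition arises from the true one by reordering the matrices and changing the signs of whole rows and columns in each. The unordered family $\{Z_q\}$ is then determined, so aggregation conceals only who sent which summand and when.

**Assumption 1.** The entries of $X=[X_1\cdots X_Q]$ and $Y=[Y_1\cdots Y_Q]$ have a joint density.

This allows dependence along the training trajectory. It suffices that each new pair of input and error has a density given the past. An example is linear regression on fresh data with a density, under any mask. The assumption excludes exact zeros, which we treat in Section IV-B.

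**Lifting.** Let $x_i,y_j\in\mathbb R^R$ be the rows of $X,Y$, and split a vector $x\in\mathbb R^R$ into blocks $x^{(q)}\in\mathbb R^b$. We use the following notation.

| Notation | Definition |
|---|---|
| $\mathcal E$ | symmetric block-diagonal matrices with $Q$ blocks of size $b$, with the trace inner product |
| $D$ | $\dim\mathcal E=Qb(b+1)/2$ |
| $\hat x$ | the element of $\mathcal E$ with blocks $x^{(q)}x^{(q)\top}$, called the lift of $x$ |
| $P_q$ | projection onto block $q$, in $\mathbb R^R$ or in $\mathcal E$ |
| $\mathcal I$ | self-adjoint operators $H$ on $\mathcal E$ with $\langle\hat x,H\hat x\rangle=0$ for all $x$ |

Then
$$Z_{ij}=\langle\hat x_i,\hat y_j\rangle=x_i^\top\hat y_jx_i,\qquad (Z_q)_{ij}=\langle P_q\hat x_i,\hat y_j\rangle. \tag{2}$$

## IV. Disaggregation

### A. Identifiability Threshold

The gradients have $R(d_1+d_2-b)$ degrees of freedom, and $Z$ has $d_1d_2$ entries. For $b\ge2$, this count is essentially the only obstruction.

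**Theorem 1.** *Under Assumption 1, the following hold almost surely.*

*(a) $Z$ is identifiable if*
$$b\ge2\ \text{ and }\ Q(b+1)<\frac{d_1d_2}{d_1+d_2},\qquad\text{or if}\qquad b\ge3\ \text{ and }\ 2Qb<\min\{d_1,d_2\}.$$

*(b) Infinitely many families $\{Z_q\}$ are consistent with $Z$ if*
$$b=1\qquad\text{or}\qquad Qb>\frac{d_1d_2}{d_1+d_2-b}.$$

For a square layer of width $d$ and $b\ge3$, the matrix $Z$ is identifiable when $2R<d$ and is not when $2R\ge d+b$. At most one value of $Q$ lies in between. Note that increasing the mini-batch size from one to two can create identifiability.

The model updates remove the sign ambiguity. If the layer is unpruned, they also double the range for square layers.

**Theorem 2.** *Under Assumption 1, the unordered family $\{G_q\}$ is almost surely determined in each of these cases.*

*(a) $Z$ and $M\odot G$ are observed, a condition of Theorem 1(a) holds, and the retained weights form a connected bipartite graph on the layer's neurons.*

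*(b) $Z$ and $G$ are observed, $b\ge1$, and $R<\min\{d_1,d_2\}$.*

For $b=1$, part (b) determines every input to the layer up to scale.

### B. Polynomial-Time Recovery

For a space $\mathcal H$ of symmetric matrices, define
$$\mathcal C(\mathcal H):=\{C: HC\in\mathcal H\text{ for all }H\in\mathcal H\}.$$
This space is computed by solving a linear system. We choose $\mathcal H$ so that the eigenspaces of a random element of $\mathcal C(\mathcal H)$ correspond to the mini-batches.

**Algorithm 1: Disaggregation**

1. Compute a rank factorization $UV^\top$ of $G$ if it is available, and of $Z$ otherwise. Let $u_i$ be the rows of $U$.
2. If only $Z$ is available, set $\mathcal H=\{H=H^\top:u_i^\top Hu_i=0\ \forall i\}$. If $G$ is available, solve $u_i^\top H_ju_i=Z_{ij}\ \forall i$ for a symmetric $H_j$ for each $j$, and set $\mathcal H=\operatorname{span}\{H_j\}$.
3. Draw a Gaussian element of $\mathcal C(\mathcal H)$ and compute its spectral projectors $\Pi_1,\dots,\Pi_Q$.
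4. Return the matrices $U\Pi_q^\top V^\top$.

**Theorem 3.** *With probability one, Algorithm 1 behaves as follows.*

*(a) Given $Z$, it returns $\{Z_q\}$ if $b\ge2$, the $\hat y_j$ span $\mathcal E$, and every quadratic form vanishing at all $\hat x_i$ lies in $\mathcal I$.*

*(b) Given $Z$ and $G$, it returns $\{G_q\}$ if the $\hat y_j$ span $\mathcal E$, the $y_j$ span $\mathbb R^R$, and the $x_ix_i^\top$ span all symmetric matrices.*

*Under Assumption 1, these conditions hold almost surely if $d_2\ge D$ and $d_1\ge d_*$, where $d_*=\binom{D+1}2$ in (a) and $d_*=\binom{R+1}2$ in (b).*

*Remark.* Suppose instead that $X,Y$ have a zero pattern, as with ReLU, and that the remaining entries have a density given this pattern. The conditions still hold if any four columns of $X$ are jointly nonzero in at least $d_*$ rows, and any two columns of $Y$ in at least $D$ rows.

### C. Recovery from the Mask

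One might keep $Z$ secret and release only the new mask. Within a layer, PruneFL retains a prunable weight exactly when $Z_{ij}\ge\lambda$, for a threshold $\lambda$ common to the layer.

We study an idealized model of this release. Fix $Q$, $b\ge1$ and $\lambda>0$. Draw $x_1,x_2,\ldots\sim\mu$ and $y_1,y_2,\ldots\sim\nu$ independently, where $\mu,\nu$ are known and have positive densities on $\mathbb R^R$. Each weight is prunable independently with a fixed positive probability. The observer sees the prunable set and the bits $\mathbf 1\{Z_{ij}\ge\lambda\}$ on it.

**Theorem 4.** *For every fixed $k$, there are estimators based on the observations with $i,j\le d$ that converge in probability, as $d\to\infty$, to the unordered family of leading $k\times k$ submatrices of $Z_1,\dots,Z_Q$.*

The mask is sent to every client, so any client can be this observer. The case $b=1$ is consistent with Theorem 1(b), because the ambiguity shrinks as the width grows.

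### D. Squaring after Aggregation

Suppose the server aggregates full gradients and squares the result. The importance measure and the mask then depend on the data only through sums of gradients.

The analogue of Theorem 4 is false for $G$, even if $G$ is given exactly. Take $\mu,\nu$ standard Gaussian. Let $O$ be the rotation by $45^\circ$ in a plane formed by one coordinate from each of two mini-batches. The pair $(XO,YO)$ has the same law and the same $G$ as $(X,Y)$. Yet $Z_{11}$ changes almost surely: it changes from $1$ to $1/2$ when $x_1=y_1$ is one of the two coordinate vectors, so the difference is a nonzero polynomial. No estimator can converge to both families.

This change removes the leakage caused by squaring. It does not prevent existing attacks on $G$ itself.

## V. Implications for PruneFL

The table evaluates Theorem 1 at the mini-batch size $b=20$ of [1].

| Layer shape | $Z$ identifiable | $Z$ not identifiable |
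|---|---|---|
| $512\times512$ (VGG-11 in [1]) | $Q\le12$ | $Q\ge14$ |
| $3136\times2048$ (Conv-2 in [1]) | $Q\le58$ | $Q\ge63$ |
| $4096\times4096$ | $Q\le102$ | $Q\ge103$ |

**Reconfiguration interval.** With ten clients and five local steps, one round has $Q=50$, which is identifiable at the Conv-2 shape. The 50-round window used in [1] is not, even if all model updates are known. Each round adds $1000\cdot5164$ unknowns, while its update, a masked matrix of rank at most $1000$, has at most $1000\cdot4184$ degrees of freedom. From seven rounds on, the difference exceeds $d_1d_2$ and the proof of Theorem 1(b) applies. The interval, introduced for efficiency, is thus also a privacy parameter.

**Limitations.** The table concerns these shapes under Assumption 1. We have not proved the sharp threshold for ReLU zero patterns, analyzed rounding errors, or run experiments. Theorem 4 gives no rate. Non-uniqueness is also not a privacy guarantee, since an attacker may use further knowledge of the network or the data.

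## VI. Conclusion

Aggregated squared gradients determine their summands nearly up to the limit set by counting parameters. Compatibility with secure aggregation therefore does not make an importance measure harmless, and the order of squaring and summing matters. It remains open whether recovery is possible in polynomial time at the linear width of Theorem 1.

## Appendix

### A. Two Lemmas

"Generic" means outside a Lebesgue-null set. A polynomial matrix that has full column rank at one point has it generically. We use these standard facts about semialgebraic sets and maps [22]:

- Maps do not increase dimension, and their finite fibers have bounded size.
- On a domain of dimension $\delta$, the values with infinite fiber form a set of dimension less than $\delta$.
- A set differs from its interior by a null set.

**Lemma 1.** *Let $f$ be a smooth semialgebraic map on a manifold of dimension $\delta$, with generically injective differential. Let $f'$ be a semialgebraic map into the same space, with domain of dimension $\delta'\le\delta$. For generic $\theta$, the set $f'^{-1}(f(\theta))$ is finite, and it is empty if $\delta'<\delta$.*

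*Proof.* The exceptional values form a set of dimension less than $\delta$. Its preimage under $f$ contains no open set, because $f$ maps open sets onto sets of dimension $\delta$. Hence the preimage is null. ∎

**Lemma 2.** *On $\mathbb R^R$, $\mathcal C(\mathcal E)=\operatorname{span}\{P_q\}$. On $\mathcal E$, $\mathcal C(\mathcal I)=\operatorname{span}\{P_q\}$ if $b\ge2$.*

*Proof.* Clearly $P_q\in\mathcal C(\mathcal E)$. Let $C\in\mathcal C(\mathcal E)$. Since $\mathcal E$ contains the identity, $C\in\mathcal E$. Symmetry of every $HC$ means that $C$ commutes with $\mathcal E$, so $C$ is scalar on each block.

Now take $H\in\mathcal I$. Scaling the blocks of $x$ independently shows that $\langle P_q\hat x,HP_{q'}\hat x\rangle$ vanishes identically for every $q,q'$. Rank-one matrices span each block, so $H$ is block diagonal and each of its blocks lies in $\mathcal I$. Thus $P_q\in\mathcal C(\mathcal I)$.

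Conversely, let $C\in\mathcal C(\mathcal I)$. Then $HC=C^*H$, so $C^*$ preserves the range of every $H\in\mathcal I$. For a plane $L\subseteq\mathbb R^b$ with orthonormal basis $u,v$, consider the form
$$A\mapsto(u^\top Au)(v^\top Av)-(u^\top Av)^2$$
on block $q$. It lies in $\mathcal I$, and the range of its operator is the space $\operatorname{Sym}(L)$ of symmetric matrices with range in $L$. These spaces span the block, so $C$ is block diagonal.

If $b\ge3$, intersecting $\operatorname{Sym}(L)$ over all $L\ni u$ shows that each $uu^\top$ is an eigenvector of $C^*$. The eigenvalue is continuous on the unit sphere and takes finitely many values, so it is constant. If $b=2$, the part of $\mathcal I$ on a block is spanned by the determinant form, which is nondegenerate. In both cases $C$ is scalar on each block. ∎

### B. Proof of Theorem 1

We first show that the differential of (1) is injective, by reducing it to pairs of mini-batches. One more row and column then give global uniqueness.

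Call $(m_1,m_2)$ *admissible* if either

- (i) $b<m_2<2b$ and $m_1(m_2-b)\ge m_2b$, or
- (ii) $m_1=m_2=2b$ and $b\ge3$.

**Lemma 3.** *For admissible $(m_1,m_2)$ and generic $U,U'\in\mathbb R^{m_1\times b}$ and $V,V'\in\mathbb R^{m_2\times b}$, the map*
$$\Lambda(A,B)=(UV^\top)\odot(AV^\top)+(U'V'^\top)\odot(U'B^\top)$$
*is injective on $\mathbb R^{m_1\times b}\times\mathbb R^{m_2\times b}$.*

*Proof.* One example suffices. Write $u_i,u'_i,v_j,v'_j,a_i,\beta_j$ for the rows of $U,U',V,V',A,B$. Take $U'$ and $V$ with all $b\times b$ minors nonzero.

*Case (i).* Mark $b$ cells in each column, cycling through the rows. Each row receives at most $\lceil m_2b/m_1\rceil\le m_2-b\le b-1$ marks. We can therefore choose $u_i$ so that $\langle u_i,v_j\rangle=0$ exactly at the marked cells. Choose $V'$ so that $U'V'^\top$ has no zero entry.

Suppose $\Lambda(A,B)=0$. The marked cells make each $\beta_j$ orthogonal to $b$ rows of $U'$, so $B=0$. The unmarked cells then make each $a_i$ orthogonal to at least $b$ rows of $V$, so $A=0$.

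*Case (ii).* Index rows and columns by $\mathbb Z_{2b}$. Put $S=\{2,\dots,b\}$ and $S'=\{b+1,\dots,2b-1\}$. Choose nonzero $u_i,v'_j$ such that $u_i\perp v_j$ for $j-i\in S$ and $u'_i\perp v'_j$ for $j-i\in S'$.

Suppose $\Lambda(A,B)=0$, and let
$$F=(UV^\top)\odot(AV^\top)=-(U'V'^\top)\odot(U'B^\top).$$
Then $F$ is supported on the cells with $j-i\in\{0,1\}$, and $a_i\perp v_j$ for $j-i\in S'$. Write $[J]$ for the minor of $V$ on the rows $J$. Either $a_i=0$, or both $F_{ii}$ and $F_{i,i+1}$ are nonzero and
$$\frac{F_{i,i+1}}{F_{ii}}=\pm\frac{[i+(S\cup\{1\})]\,[i+(S'\cup\{1\})]}{[i+(S\cup\{0\})]\,[i+(S'\cup\{0\})]}=:\rho_i(V).$$
In the same way, either $\beta_j=0$, or $F_{jj}$ and $F_{j-1,j}$ are nonzero with a ratio $F_{j-1,j}/F_{jj}=\rho'_j(U')$ that depends only on $U'$.

These cells form a single cycle. So if $(A,B)\ne0$, all of them are nonzero and $\prod_i\rho_i(V)=\prod_j\rho'_j(U')$.

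It remains to see that the left side is not constant, since we can then choose $V$ to violate the equation. The sets $S\cup\{1\}$ and $S'\cup\{0\}$ are cyclic intervals, and their minors cancel in the product. The sets $S\cup\{0\}$ and $S'\cup\{1\}$ have cyclic gap sequences $(b,2,1,\dots,1)$ and $(b,1,\dots,1,2)$. For $b\ge3$ they are not translates of each other. Distinct maximal minors are non-proportional irreducible polynomials, so nothing else cancels. ∎

**Lemma 4.** *Let $(m_1,m_2)$ be admissible, and consider a layer with at least $Qm_1$ rows and $Qm_2$ columns. The map $(G_q)\mapsto Z$ on tuples of rank-$b$ matrices has generically injective differential. For generic $X,Y$, so do the row map $x\mapsto(\langle\hat x,\hat y_j\rangle)_j$ and the column map $y\mapsto(\langle\hat x_i,\hat y\rangle)_i$.*

*Proof.* First take the size to be exactly $Qm_1\times Qm_2$. Divide the rows and the columns into $Q$ equal groups each, and let $X_q^s,Y_q^s$ be the parts of $X_q,Y_q$ in group $s$. Fixing the first $b$ rows of each $X_q^q$ to be the identity gives local coordinates on the tuples.

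Substitute $\varepsilon X_q^s$ and $\varepsilon Y_q^s$ for the parts with $s\ne q$, and divide the off-diagonal blocks of $Z$ by $\varepsilon^2$. The resulting map is polynomial in $\varepsilon$. Writing $A^{\odot2}=A\odot A$, its blocks at $\varepsilon=0$ are
$$Z^{ss}=(X_s^sY_s^{s\top})^{\odot2},\qquad Z^{st}=(X_t^sY_t^{t\top})^{\odot2}+(X_s^sY_s^{t\top})^{\odot2}\quad(s\ne t).$$

Consider a kernel vector of the differential at a generic point, with components denoted by dots. The product $X_s^sY_s^{s\top}$ has no zero entry, so its variation vanishes. The identity rows give $\dot Y_s^s=0$, and then $\dot X_s^s=0$.

Block $(s,t)$ now reads $\Lambda(\dot X_t^s,\dot Y_s^t)=0$ with $(U,V,U',V')=(X_t^s,Y_t^t,X_s^s,Y_s^t)$. Lemma 3 applies despite the normalization, because a change of basis in $(U',V')$ preserves injectivity. So the kernel is zero. This persists for small $\varepsilon\ne0$, where the rescaling is invertible.

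Varying one unnormalized row, or one column, gives the claims about the row and column maps. Appending a row or column extends the Jacobian block-triangularly by the differential of one of these maps. This gives all larger sizes. ∎

**Proof of Theorem 1(a).** Assume $d_1\ge d_2$ by symmetry.

*Step 1: choice of groups.* We need an admissible pair with $Qm_1<d_1$ and $Qm_2<d_2$. Under the second hypothesis, take $(2b,2b)$.

Under the first, put $n_l=\lceil d_l/Q\rceil-1$ for $l=1,2$. We have $Q/d_1+Q/d_2<1/(b+1)$. It follows that $n_2\ge b+1$, that $n_1\ge2b+2$, and that $n_l\ge\frac b{b+1}\frac{d_l}Q$. Hence $1/n_1+1/n_2<1/b$. If $n_2<2b$, the pair $(n_1,n_2)$ is admissible. Otherwise $(n_1,2b-1)$ is admissible, because $(2b+2)(b-1)\ge b(2b-1)$ for $b\ge2$.

*Step 2: finitely many candidates.* Call the first $d_1-1$ rows and $d_2-1$ columns the *core*. By Lemmas 1 and 4, a generic core has finitely many decompositions, all consisting of matrices of rank exactly $b$. Fix generic core factors, and fix one of these decompositions with factor rows $x'_i,y'_j$.

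Let $x,y$ be the last rows of $X,Y$. By Fubini's theorem, it suffices to treat generic $(x,y)$. After a change of basis in each factor pair, a decomposition of $Z$ extending the chosen one has the same core factors. Its last rows $x',y'$ satisfy
$$\langle\hat x',\hat y'_j\rangle=\langle\hat x,\hat y_j\rangle\ \ (j<d_2),\qquad\langle\hat x'_i,\hat y'\rangle=\langle\hat x_i,\hat y\rangle\ \ (i<d_1), \tag{3}$$
$$\langle\hat x',\hat y'\rangle=\langle\hat x,\hat y\rangle. \tag{4}$$

By Lemmas 1 and 4, both systems in (3) generically have finitely many solutions. List them in lexicographic order as finitely many semialgebraic partial functions $x'=f(x)$ and $y'=g(y)$. For each pair $(f,g)$, the set on which (4) holds is semialgebraic. So, outside a null set, if (4) holds at $(x,y)$, it holds on an open box $\mathcal U\times\mathcal V$ around that point.

*Step 3: a surviving candidate is linear in the lifts.* The lifts of any open set span $\mathcal E$. Choose $D$ points of $\mathcal U$, and points $y^1,\dots,y^D\in\mathcal V$, whose lifts are bases. By (4), the lifts $\widehat{g(y^l)}$ also form a basis. Define an invertible $T$ by $T^*\widehat{g(y^l)}=\hat y^l$.

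Equation (4) gives $\widehat{f(x)}=T\hat x$ on $\mathcal U$, and then $T^*\widehat{g(y)}=\hat y$ on $\mathcal V$. Substituting in (3) yields
$$\hat x'_i=T\hat x_i,\qquad T^*\hat y'_j=\hat y_j$$
for all rows and columns, including the last ones.

*Step 4: $T$ permutes the blocks.* For $H\in\mathcal I$, the polynomial $\langle T\hat x,HT\hat x\rangle$ vanishes on $\mathcal U$, hence everywhere. Thus $T^*\mathcal IT\subseteq\mathcal I$, with equality by dimension. Conjugation by $T$ is therefore an automorphism of the algebra $\mathcal C(\mathcal I)$. By Lemma 2, it permutes the minimal idempotents: $T^{-1}P_qT=P_{\pi(q)}$. Now (2) gives $G'_q\odot G'_q=Z_{\pi(q)}$.

*Step 5: signs.* We have $G'_q=\Sigma\odot G_{\pi(q)}$ for a sign matrix $\Sigma$. Suppose $\Sigma$ has a nonsingular $2\times2$ submatrix. Consider the matrix that is all ones there, has an identity of size $b-1$ on other rows and columns, and is zero elsewhere. It has rank $b$, while its element-wise product with $\Sigma$ has rank $b+1$. Hence $\Sigma\odot G_{\pi(q)}$ generically has rank above $b$.

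There are finitely many sign matrices, so almost surely $\Sigma$ has rank one. That is, it only changes the signs of rows and columns. ∎

**Proof of Theorem 1(b).** Suppose that the range of a polynomial observation, such as $Z$, has dimension less than $R(d_1+d_2-b)$. Near a generic tuple its differential has constant rank, so the fiber contains a curve. Each family $\{Z_q\}$ comes from only finitely many tuples, which proves the claim.

If $b=1$, then $Z_q=\alpha_q\beta_q^\top$ with positive vectors. For small $t$, replace $\alpha_1$ by $\alpha_1+t\alpha_2$ and $\beta_2$ by $\beta_2-t\beta_1$. The sum is unchanged, and the element-wise square roots still have rank one. ∎

### C. Proof of Theorem 3

In (a), identify $\mathcal E$ isometrically with $\mathbb R^D$. The $\hat x_i$ span it, since the square of a nonzero linear form is not in $\mathcal I$. Hence the rows of $U,V$ are $u_i=S^{-1}\hat x_i$ and $v_j=S^\top\hat y_j$ for some invertible $S$. By hypothesis, $\mathcal H=S^\top\mathcal IS$.

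In (b), we have $u_i=S^{-1}x_i$ and $v_j=S^\top y_j$. By (2), the unique solution in line 2 is $H_j=S^\top\hat y_jS$. Hence $\mathcal H=S^\top\mathcal ES$.

In both cases Lemma 2 gives $\mathcal C(\mathcal H)=\operatorname{span}\{S^{-1}P_qS\}$. A random element has distinct coefficients, so $\Pi_q=S^{-1}P_qS$ up to order. The output entry $v_j^\top\Pi_qu_i$ equals $(Z_q)_{ij}$ in (a) and $(G_q)_{ij}$ in (b).

Each rank condition holds if a list of distinct monomials, evaluated at the rows of $X$ or $Y$, has full column rank. For $X$ there are at most $d_*$ monomials, of degree at most four. For $Y$ each list has at most $D$ monomials, of degree at most two. Greedily assign the monomials to distinct rows in which none of their variables is forced to be zero. The corresponding minor is a nonzero polynomial, because its Leibniz terms are distinct monomials and at least one survives. This proves the last claim and the remark. ∎

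### D. Proof of Theorem 2

(a) By Theorem 1, a competing tuple can be reordered to have entries $\sigma_{qi}\tau_{qj}(G_q)_{ij}$ with signs $\sigma_{qi},\tau_{qj}$. At each retained weight,
$$\sum_q(\sigma_{qi}\tau_{qj}-1)(G_q)_{ij}=0.$$
Almost surely no nonempty subsum of the $(G_q)_{ij}$ vanishes. So $\sigma_{qi}=\tau_{qj}$ on every retained edge, and by connectivity for all $i,j$.

(b) Since $G$ has rank $R$, a competing tuple has the form $G'_q=XP'_qY^\top$ with $P'_q=SP_qS^{-1}$.

Consider the map $(G_q)\mapsto(G,Z)$ on the leading $R\times R$ submatrices. Take a point where $X$ is the identity and $Y$ is invertible with no zero entry. If $\dot G=0$, then $\dot G_q=(AP_q-P_qA)Y^\top$ with $A=\dot X$. In the rows of block $q$, only $G_q$ is nonzero, and it has no zero entry there. So $\dot Z=0$ gives $P_q\dot G_q=0$, that is, $P_qA=P_qAP_q$. Hence $A$ is block diagonal and every $\dot G_q$ is zero.

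By Lemma 1, the leading submatrices leave finitely many candidates $(P'_q)$. Each must satisfy
$$\sum_q(x^\top P'_qy)^2=\sum_q(x^\top P_qy)^2$$
at $(x_{R+1},y_{R+1})$. Almost surely, this forces the equation to hold identically.

Now take auxiliary generic factors $\tilde X,\tilde Y$ with enough rows for Theorem 3(b). The tuples $(\tilde XP_q\tilde Y^\top)$ and $(\tilde XP'_q\tilde Y^\top)$ both satisfy its hypotheses and give Algorithm 1 the same input. They therefore agree up to order, and so do $(P_q)$ and $(P'_q)$. ∎

### E. Proof of Theorem 4

Draw two configurations $(x_i,y_j)$ and $(x'_i,y'_j)$ independently from the conditional law given the whole infinite observation. We show that their summands almost surely agree up to order. The lexicographically sorted list of $k\times k$ submatrices is then a measurable function of the observation. Martingale convergence, applied to the arctangent of each of its coordinates, supplies the estimators.

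Let $\mathcal K=\{\hat x:x\in\mathbb R^R\}$ and $\mathcal K_q=P_q\mathcal K$. Almost surely, the pairs $(\hat x_i,\hat y_j)$ at prunable weights are dense in $\mathcal K\times\mathcal K$, in both configurations.

*Step 1: the configurations differ by homeomorphisms.* Map $A\in\mathcal K$ to the indicator of $\{y:y^\top Ay<\lambda\}$ in $L^1(\nu)$. This map is continuous, because level sets are null. It is injective and never zero, because $\nu$ has a positive density. As $A\to\infty$ it tends to zero, because the set lies in a slab of vanishing width. It therefore embeds the one-point compactification of $\mathcal K$ in $L^1(\nu)$.

By the law of large numbers, the observation determines the induced distances among the $\hat x_i$ and $\infty$. Thus $\hat x_i\mapsto\hat x'_i$, $\infty\mapsto\infty$ is an isometry between dense subsets of a compact space. It extends to a homeomorphism $f$ of $\mathcal K$. The columns give a homeomorphism $g$ in the same way.

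By density, $(f,g)$ maps the open set $\{\langle A,B\rangle<\lambda\}$ into $\{\langle A,B\rangle\le\lambda\}$. Its image is open, so scaling $A$ shows that it avoids equality. The same argument applies to the reverse inequality and to the inverse maps. Hence
$$\operatorname{sign}(\langle f(A),g(B)\rangle-\lambda)=\operatorname{sign}(\langle A,B\rangle-\lambda). \tag{5}$$

*Step 2: the homeomorphisms respect blocks and rays.* In the semidefinite order, $A\preceq A'$ holds exactly when $\langle A',B\rangle<\lambda$ implies $\langle A,B\rangle<\lambda$ for all $B\in\mathcal K$. So $f$ and $g$ are order automorphisms of $\mathcal K$. Within $\mathcal K$, the relation $A\preceq A'$ says that each block of $A$ is a multiple, with coefficient in $[0,1]$, of the same block of $A'$.

The elements below a nonzero $A$ are totally ordered exactly when $A$ has one nonzero block. Such $A$ form the $Q$ connected components $\mathcal K_q\setminus\{0\}$, which $f$ must permute. Every $A$ is the supremum of its blocks, so $f$ acts blockwise. The same holds for $g$.

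By (5), the two permutations coincide, since different blocks are orthogonal. Relabel so that both are the identity. Nonzero elements of $\mathcal K_q$ are comparable exactly when they are proportional, so rays map onto rays.

*Step 3: the action on rays is linear.* Take $A,B\in\mathcal K_q$ and $A',B'\in\mathcal K_{q'}$ with $q'\ne q$ and $\langle A,B\rangle=\langle A',B'\rangle=\lambda$. Write
$$f(sA)=\alpha(s)f(A),\qquad g(tB)=\beta(t)g(B),\qquad f(sA')=\gamma(s)f(A').$$
The three functions are continuous and increasing, and equal $1$ at $1$. For $st\le1$, apply (5) to $sA+(1-st)A'$ and $tB+B'$, whose inner product is $\lambda$. This gives
$$\alpha(s)\beta(t)+\gamma(1-st)=1.$$

Hence $\alpha(s)\beta(t)=\alpha(st)$ for $st\le1$. In particular $\beta(1/s)=1/\alpha(s)$, and so $\alpha(us)=\alpha(u)\alpha(s)$ for $0<u\le1$ and $s>0$. It follows that $\alpha(s)=s^a$ for some $a>0$. Exchanging $q$ and $q'$ gives $\gamma(s)=s^{a'}$ with $a'>0$. Then $u^a+(1-u)^{a'}=1$ on $[0,1]$, and letting $u\to0$ forces $a=1$.

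Thus $f$ is linear on each ray of $\mathcal K_q$. By scaling and (5), $\langle f(A),g(B)\rangle=\langle A,B\rangle$ whenever $A,B\in\mathcal K_q$ have positive inner product. Applying this to the inverse maps covers zero inner products. By (2), the two configurations have the same summands $Z_q$. ∎
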